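# Keeping Servers On: The Gittins Policy in the M/G/*k* with Long Setup Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the order in which jobs are served change how much a queue suffers from setup times? With several servers it can: a server turns off when too few jobs remain, and the scheduler decides which jobs remain. We study the M/G/*k* with uncanceled setups, finite-variance job sizes, and non-integer offered load $R$, as the mean setup time $\tau$ grows. In this limit, the known bound on the Gittins policy's suboptimality gap is of the same order as the mean number of jobs $\mathbf E[N]$.

Suppose sizes are known and unbounded, or unknown with a hazard rate that eventually decreases strictly to zero. We show that Gittins then keeps at least $\lfloor R\rfloor$ servers on with probability tending to one. This improves the known bound on its setup cost by a factor of $R/(R-\lfloor R\rfloor)$. For exponential setups, we find $\lim \mathbf E[N]/\tau$ explicitly and prove that no non-idling policy does better.

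Some assumption on sizes is necessary. With two servers, exponential setups, and two known job sizes, the approximation ratio of Gittins, which is then SRPT, is unbounded.

## 1 Introduction

The Gittins policy minimizes the mean number of jobs in the preemptive M/G/1. When sizes are known, it is Shortest Remaining Processing Time (SRPT). Hong and Scully [1] extended its analysis to multiserver systems in which a server turns off when it has nothing to do and needs a setup time to turn back on.

With one server and Poisson arrivals, they prove that Gittins remains optimal among non-idling policies, because all such policies pay the same setup cost. With several servers, they charge the entire setup cost to Gittins's suboptimality gap. This suffices for heavy-traffic optimality, but it says little when setups are much longer than jobs, as is typical in data centers [6]. It also does not reveal whether scheduling affects the setup cost at all. So we ask:

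> When setups are long, how much of their cost can a scheduler avoid, and does Gittins avoid it?

### 1.1 Results: Long-Setup Optimality and Its Limits

Let $R$ be the offered load, meaning the mean number of busy servers. With long setups, the system alternates between building a large backlog and draining it. As a drain ends, servers turn off one at a time, until those still on are overloaded and the next backlog begins. The size of that backlog depends on how many servers were lost.

Gittins ends a drain holding the worst jobs of a large backlog, and each of those jobs keeps a server on. We show that this effect can be as strong as possible. Assume Poisson arrivals, finite-variance sizes, and non-integer $R$, and let the mean setup time grow.

- **Any setup distribution with finite variance.** Suppose sizes are known and unbounded, or unknown with hazard rate eventually strictly decreasing to zero. Then Gittins keeps $\lfloor R\rfloor$ servers on. Asymptotically, the setup term of [1] shrinks by a factor of $R/(R-\lfloor R\rfloor)$ (Theorem 4.1).
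- **Exponential setups.** For the same job sizes, Gittins is asymptotically optimal among non-idling policies, with an explicit limit (Theorem 4.2). In the M/M/*k* at fixed utilization, the limit under First-Come First-Served (FCFS) is $\Omega(k\log k)$ times the limit under SRPT (Corollary 4.3).
- **Bounded sizes.** With exponential setups, SRPT can be worse than another non-idling policy by an arbitrarily large factor, even with two servers (Theorem 4.4).

### 1.2 Main Obstacles and Key Ideas

**Large jobs might finish together.** Holding large jobs does not help if several leave at nearly the same moment. For SRPT, we show that preemptions open a gap between consecutive large jobs that is proportional to their size. For unknown sizes, we show that the two critical departures rarely fall in the same busy period of younger jobs.

**Losing servers might help.** A policy that loses more servers builds larger backlogs, but builds them less often. It can also store much of a backlog in a few large jobs. We rule out any gain by expressing both cycle length and cycle cost in terms of the distribution of the number of busy servers.

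### 1.3 Outline

Sections 2–4 cover related work, the model, and the results. Sections 5 and 6 give a proof overview and background. Sections 7 and 8 prove Theorem 4.1, Section 9 proves optimality, and Section 10 gives the counterexample.

## 2 Related Work

### 2.1 Multiserver Scheduling

Without setups, multiserver SRPT and Gittins were analyzed in [2, 3]. The latter paper introduced the WINE identity, which we use throughout. The closest work to ours is [1], whose model and work decomposition law we adopt. Its setup cost bound is the same for every non-idling policy. We know of no earlier result that separates scheduling policies by how many servers they keep on.

### 2.2 Setup Times

The FCFS M/M/*k* with exponential setups is analyzed in [4, 5]. For long deterministic setups that can be canceled, Williams, Harchol-Balter, and Wang [6, 7] show that its mean queue length is of order $\tau\sqrt R/\mathbf E[S]$ for large $R$. The picture of a system that sheds servers until it is overloaded comes from their work. Our model does not cancel setups, so we derive our own FCFS comparison.

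### 2.3 Techniques

We use the rate conservation law [8] with fluid value functions as test functions, a standard idea in network control [9]. The potential function in Lemma 7.2 adapts one from the stability sketch in [1].

## 3 Model

### 3.1 The M/G/*k* with Setup Times

Jobs arrive as a Poisson process of rate $\lambda$ and have i.i.d. sizes $S>0$ with $\mathbf E[S^2]<\infty$. There are $k$ servers of speed 1. (Servers in [1] have speed $1/k$, which only changes the unit of time.) We assume that $R=\lambda\mathbf E[S]$ is less than $k$ and **is not an integer**, and we write
$$m=\lfloor R\rfloor,\qquad \delta=R-m,\qquad n=k-m.$$

Let $N$ be the number of jobs and $W$ their total remaining work. Let $B$, $Z$, and $I$ count the servers that are busy, setting up, and idle. Servers change state as follows.

- If $N<B$, a busy server becomes idle. We call this a *turn-off*.
- If $N>B+Z$ and a server is idle, it starts a setup.
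- A server that completes its setup becomes busy. Setups are never canceled.

Setup times are i.i.d. copies of $U=\tau U_1$, where $U_1>0$ has mean 1 and finite variance. We write $\mathbf E[U_{\mathrm e}]=\mathbf E[U^2]/(2\tau)$. The *long-setup limit* is $\tau\to\infty$ with $k$, $\lambda$, $S$, and $U_1$ fixed.

Policies are preemptive, may share servers, and see neither future arrivals nor remaining setup times. All policies are *non-idling*: they serve at total rate $B$, and serve each job at rate at most 1. We consider policies in steady state, so $\mathbf E[B]=R$. Appendix B shows that a steady state exists for every policy that forgets its history when the system is empty with all servers idle. This includes every policy we name.

### 3.2 Job Models and the Gittins Policy

As in [1], each job has an observable state, which evolves during service as an independent copy of a fixed Markov process. The *rank* of a state is the infimum, over stopping rules, of expected service divided by completion probability. Gittins (Gtn) serves the jobs of least rank. It breaks ties in arrival order, which results in sharing when tied ranks are increasing.

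Our lower bound holds for every such job model. Our upper bounds use the following assumption.

**Assumption 3.1.** One of the following holds.

- **(K)** Sizes are known and $S$ is unbounded. A job's rank is then its remaining size.
- **(U)** Only attained service (*age*) is known, $S$ is unbounded, and on some half-line $S$ has a hazard rate $h$ that decreases strictly to 0.

Case (U) includes finite-variance Pareto sizes, lognormal sizes, and heavy-tailed Weibull sizes.

Let $S_r$ be the service a new job needs to finish or reach rank at least $r$, and let $R_r=\lambda\mathbf E[S_r]$. In case (K), $R_r=\lambda\mathbf E[S;\,S<r]$.

## 4 Main Results

In our units, the bound of [1] reads $\mathbf E[N]^{\mathrm{Gtn}}\le\lambda\mathbf E[U_{\mathrm e}]+O(1)$ as $\tau\to\infty$. Our first result improves its coefficient.

**Theorem 4.1.** *Under Assumption 3.1, $\mathbf P(B<m)\to0$ under Gittins as $\tau\to\infty$, and*
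$$\limsup_{\tau\to\infty}\frac{\mathbf E[N]^{\mathrm{Gtn}}}{\mathbf E[U_{\mathrm e}]}\le\int_0^\infty\frac{k-R}{k-R_r}\,\frac{(R_r-m)^+}{r^2}\,dr\le\frac{\delta}{R}\,\lambda .$$

For exponential setups we obtain the exact constant. Define
$$g(a)=\frac{(a-m)^+}{n}\left(\frac{k-R}{k-a}\right)^{n},\qquad \gamma=\int_0^\infty\frac{g(R_r)}{r^2}\,dr .$$

**Theorem 4.2.** *Let setups be exponential. In every job model, $0<\gamma\le\delta/(n\mathbf E[S])$ and*
$$\liminf_{\tau\to\infty}\ \inf_\pi\frac{\mathbf E[N]^\pi}{\tau}\ge\gamma .$$
*Under Assumption 3.1, $\mathbf E[N]^{\mathrm{Gtn}}/\tau\to\gamma$, so $\mathbf E[N]^{\mathrm{Gtn}}/\inf_\pi\mathbf E[N]^\pi\to1$.*

**Corollary 4.3.** *Let sizes and setups be exponential, and let $R=\rho k>1$. Then*
$$\lim_{\tau\to\infty}\frac{\mathbf E[N]^{\mathrm{FCFS}}}{\mathbf E[N]^{\mathrm{SRPT}}}\ge\tfrac12\,\rho(1-\rho)\,k\log(\rho k).$$

**Theorem 4.4.** *Let $k=2$ and let setups be exponential. For every $L$, there are an arrival rate, a two-point distribution of known sizes, and a non-idling policy $\pi$ such that $1<R\le3/2$ and*
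$$\liminf_{\tau\to\infty}\frac{\mathbf E[N]^{\mathrm{SRPT}}}{\mathbf E[N]^{\pi}}\ge L .$$

### 4.1 Remarks on Main Results

**The setup term in the gap is necessary.** By Theorems 4.2 and 4.4, Gittins's suboptimality gap can grow linearly in $\tau$ when $k=2$. For $k=1$ it is zero [1].

**More traffic can mean fewer jobs.** Fix an integer $1\le j<k$ and vary $\lambda$. Then $\gamma\to0$ as $R\downarrow j$, while $\gamma$ stays bounded away from zero as $R\uparrow j$. So under Assumption 3.1, with long enough exponential setups, a slight increase in traffic can reduce $\mathbf E[N]^{\mathrm{Gtn}}$ by an arbitrarily large factor.

**Order of limits.** All results fix $k$ and $S$ before letting $\tau$ grow. We prove no rate of convergence.

## 5 Proof Overview

The proof of Theorem 4.1 starts with a system in which setups never finish. We show that if Gittins holds $m$ very large jobs there, then with high probability it holds $m$ large jobs forever. A window of length $O(\tau)$ contains a tight number of setup completions, so we can apply this fact once per completion. WINE and the work decomposition law then turn the resulting bound on $B$ into a bound on $\mathbf E[N]$.

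For exponential setups, we prove two identities that hold under every policy. They say that the limiting cost is a weighted average of costs attached to the levels $B=0,\dots,m$. Level $m$ is the cheapest, and Gittins puts all the weight there. Corollary 4.3 and Theorem 4.4 follow by estimating the weights in other systems.

## 6 Background on WINE and Setup Cost

A job is *$r$-relevant* if its rank is below $r$. An *$r$-recycling* occurs when a job's rank falls from at least $r$ to below $r$. For a job in state $x$, let $S_r(x)$ be the service it needs to finish or reach rank at least $r$, and let $q_r(x)$ be the probability that it finishes first. The *$r$-work* $W_r$ is the sum of $S_r(x)$ over the jobs present. We write $A_r[s,t]$ for the sum of $S_r$ over the arrivals in $[s,t]$.

**Lemma 6.1 (WINE [3, Sections 5–6]).** *Under any policy, $\mathbf E[N]=\int_0^\infty\mathbf E[W_r]\,r^{-2}\,dr$. For each state $x$,*
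$$\int_0^r\frac{\mathbf E[S_u(x)]}{u^2}\,du=q_r(x)-\frac{\mathbf E[S_r(x)]}{r},$$
*and the integral over $(0,\infty)$ equals 1.*

In particular, $\mathbf E[S_r(x)]\le r$ and $\int_0^\infty R_r\,r^{-2}\,dr=\lambda$. Since $(R_r-m)^+\le\delta R_r/R$, we get
$$\int_0^\infty\frac{(R_r-m)^+}{r^2}\,dr\le\frac{\delta\lambda}{R}=\frac{\delta}{\mathbf E[S]}.\tag{1}$$

**Lemma 6.2 ([1, Sections 7–8], for Poisson arrivals).** *Under Gittins, let $s_r=\mathbf E[ZW_r]/(k-R_r)$. Then $s_r\le\mathbf E[W_r]$, and*
$$\mathbf E[N]\le C+\int_0^\infty\frac{s_r}{r^2}\,dr$$
*for a constant $C$ independent of $\tau$. Moreover, at most $k$ jobs are $r$-relevant just after an $r$-recycling.*

We also need some elementary estimates, proved in Appendix A. Let $\nu$ be the rate of turn-offs, and let $\mathbf E_{\mathrm{off}}$ denote expectation at turn-offs.

**Lemma 6.3.** *We have $\nu\le k/\tau$, so $B$ changes at rate at most $2k/\tau$. As $\tau\to\infty$, both $\mathbf P(I>0)$ and $\nu\,\mathbf E_{\mathrm{off}}[W]$ tend to 0, uniformly over policies.*

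## 7 Gittins Keeps $\lfloor R\rfloor$ Servers On

In this section the policy is Gittins and Assumption 3.1 holds. We take $m\ge1$, as there is nothing to prove otherwise. A *frozen system* is one in which no setup ever completes, so that $B$ is nonincreasing.

A job's *height* is its remaining size in case (K) and its age in case (U). Given a threshold $K$, a job is *light* if its height is below $K$, and *heavy* otherwise. A light job's *light work* is the service it needs to finish or become heavy. This is at most $K$.

In case (U), the rank is $1/h(a)$ at all large ages $a$. It is bounded on bounded sets of ages, since rank is at most expected remaining size. So in both cases we can fix $K_0$ with two properties:

- For every threshold $K\ge K_0$, light jobs have priority over heavy jobs.
- For threshold $K_0$, arrivals bring light work at a rate greater than $m$.

### 7.1 Escaping and Clearing

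**Lemma 7.1.** *Suppose a frozen system starts with $B\le m$ and with $m$ jobs of height at least $M$. With probability tending to 1 as $M\to\infty$, uniformly in the initial state, these jobs remain forever with height at least $M/2$.*

*Proof.* Use threshold $K_0$. By the strong law, there is a finite random time $\Gamma$, depending only on the arrivals, such that the light work arriving in $[0,t]$ exceeds $mt+kK_0$ for all $t>\Gamma$. After $\Gamma$ there are always more than $k$ light jobs, so no heavy job is served. In case (K), the failure probability is at most $\mathbf P(\Gamma>M/2)$ for $M\ge2K_0$. In case (U), it is at most $\mathbf P(\Gamma>t)+mt\,h(M)$ for every $t$. ∎

**Lemma 7.2.** *In a frozen system, suppose a class of jobs has priority over all others and initially holds work $w$. Suppose work enters the class only through arrivals, each bringing at most its size. Let $\Theta$ be the time until the class is empty or $B\le m$. Then $\mathbf E[\Theta^2]\le C(1+w^2)$, where $C$ depends only on $k$, $\lambda$, and the law of $S$.*

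The proof is a drift argument, given in Appendix A.

### 7.2 Large Jobs Are Retained

**Proposition 7.3.** *For every $K$ and $\varepsilon>0$, there is an $M$ with the following property. Start a frozen system in any state having at least $m$ jobs of height at least $M$. With probability at least $1-\varepsilon$, it has at least $m$ jobs of height at least $K$ at all times.*

*Proof in case (K).* Below, "w.h.p." means with probability tending to 1 as $M\to\infty$, uniformly in the initial state. SRPT never changes the relative order of two jobs, and whenever a job is in service, so is every job ahead of it.

The $m$th largest remaining size has no downward jumps. If it never falls below $M$, we are done. Otherwise, restart time at the moment it begins to do so. Call the last $m$ jobs in SRPT order *anchors*, and let $J$ be the first anchor. Job $J$ is in service with remaining size $M$, so at most $k-1$ other jobs are present. Call these *old*, and call later arrivals *new*.

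For a constant $c>0$ chosen below, let $\zeta$ be the first time that $B\le m$ or $J$ has received $(1-c)M$ service. By Lemma 7.1, it suffices to show that w.h.p. $B\le m$ at time $\zeta$.

Before $\zeta$, whenever $J$ is not in service, at least $m+1$ servers work on old or new jobs. Hence, for $t\le\zeta$,
$$(m+1)(t-M)\le kM+(\text{work arriving in }[0,t]).$$
Since $R<m+1$, w.h.p. $\zeta\le C_1M$, for a constant $C_1$ independent of $c$. Since $\mathbf E[S]<\infty$, w.h.p. no job of size at least $cM$ arrives by time $C_1M$. All new jobs are then ahead of $J$. We split the service that $J$ receives before $\zeta$ into three parts.

*(i) An old job is present.* Let $J'$ be the last old job in SRPT order. If its initial remaining size is below $2M/3$, or if it never receives $M/3$ service, this part is at most $2M/3$.

Otherwise, fix $0<a<b$ with $\mathbf P(a<S<b)>0$. With some probability $p>0$, an interval of length $a$ brings $k$ jobs with sizes in $(a,b)$. Cover the first $M/3$ units of service of $J'$ by successive intervals of length $a$, each starting when $J'$ is in service. Each interval that brings $k$ such jobs preempts $J'$. So w.h.p. $J'$ is preempted at least $pM/(4a)$ times.

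An arrival preempts only the last job in service. Each of these preemptions is therefore an arrival at a time when $J'$ is in service and $J$ is not. Measured in the clock of such times, arrivals are Poisson with rate $\lambda$. So w.h.p. such times total at least $pM/(5\lambda a)$.

Set $3c=\min\{1/3,\ p/(5\lambda a)\}$. Since $J'$ receives at most $M$ service, part (i) is w.h.p. at most $(1-3c)M$.

*(ii) A new job of size greater than $y$ is present.* That job is in service whenever $J$ is. So this part is at most the total size of such jobs arriving by time $C_1M$. Fix $y$ with $\lambda C_1\mathbf E[S;\,S>y]<c$. Then part (ii) is w.h.p. at most $cM$.

*(iii) All other times.* Every non-anchor is in service and has size at most $y$. With probability $e^{-\lambda y}$, nothing arrives for time $y$, after which $N\le m$ and hence $B\le m$. So this part is dominated by $y$ times a geometric variable that does not depend on $M$.

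W.h.p. the three parts total less than $(1-c)M$, as required. ∎

*Proof in case (U).* We may enlarge $K$. Use threshold $K$, and let $H$ be the number of heavy jobs. We will choose a constant $L$, then $K>L$, and then $M$.

*Step 1: removing the initial light jobs.* If no heavy job is ever served, we are done. When one is first served, the light work is at most $kK$. By Lemma 7.2, after a further time of mean at most $C(K)$, either $B\le m$ or no light job remains. The probability that one of the $m$ given jobs finishes by then is at most $m\,h(M)\,C(K)$, which vanishes as $M\to\infty$. If $B\le m$, Lemma 7.1 applies. So we may assume that initially there is no light job and $H\ge B>m$.

*Step 2: reaching $H=m$.* Let $\sigma$ be the first time $H\le m$. If $\sigma=\infty$, we are done. Heavy jobs almost surely finish one at a time, so $H(\sigma)=m$. Before $\sigma$ we have $B>m$.

Time alternates between *quiet* periods, with no light job, and light busy periods. Busy periods start at rate $\lambda$ in quiet time, and we end one early if $B\le m$. By Lemma 7.2, their lengths satisfy $\mathbf E[\Theta^2]\le C_2$. This holds uniformly in $K$, and conditionally on the past and on the true sizes of the heavy jobs. We claim that for large $K$,
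$$\mathbf P(\sigma\text{ lies in a busy period longer than }L)\le 4\lambda kC_2/L.\tag{2}$$

Let $G$ be the total true remaining size of the heavy jobs, leaving out the $m$ largest. Then $G(\sigma)=0$, and $G$ never falls faster than rate $k$. In quiet time before $\sigma$, it falls at rate at least $B-m\ge1$.

The process $G$ rises only when a job becomes heavy, and then by at most that job's $(S-K)^+$. Its expected rise over a busy period is therefore at most $(1+\lambda\sqrt{C_2})\,\mathbf E[(S-K)^+]$. For large $K$, this is at most $1/(2\lambda)$.

A busy period that starts with $G=y$ can contain $\sigma$ and be longer than $L$ only if $\Theta\ge\max\{L,y/k\}$. This has probability at most
$$\psi(y)=C_2/\max\{L,y/k\}^2 .$$
Let $F(y)=\int_0^y\psi$, which is increasing and concave. In the clock of quiet time, $F(G)$ has drift at most $-\psi(G)+\lambda\cdot\psi(G)/(2\lambda)=-\psi(G)/2$. So the expected integral of $\psi(G)$ over quiet time before $\sigma$ is at most $2F(\infty)=4kC_2/L$. Multiplying by $\lambda$ gives (2).

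*Step 3: escaping.* Outside the event in (2), either $B\le m$ or no light job remains at some time in $[\sigma,\sigma+L]$. No job becomes heavy before the first such time, because $L<K$. Except with probability $mL\,h(K)$, none of the $m$ heavy jobs finishes either. So at that time $H=m$ and $B\le m$. By Lemma 7.1, these $m$ jobs then remain forever, with probability tending to 1 as $K\to\infty$. Choosing $L$, $K$, and $M$ in that order makes the total error less than $\varepsilon$. ∎

### 7.3 Restoring the Setups

**Proposition 7.4.** *In steady state, $\mathbf P(B<m)\to0$ as $\tau\to\infty$.*

*Proof.* Fix $y>0$. We first show that $N\ge m$ throughout $[-y\tau,0]$ with probability tending to 1.

Given $\varepsilon$, there is a $j$, independent of $\tau$, such that $[-(y+1)\tau,0]$ contains at most $j$ setup completions with probability at least $1-\varepsilon$. Put $M_{j+1}=K_0$. For $i=j,\dots,0$, choose $M_i>\max\{1,K_0\}$ from Proposition 7.3 with $K=M_{i+1}$ and error $\varepsilon/(j+1)$.

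Let $\xi$ be the first time after $-(y+1)\tau$ at which $m$ jobs have height at least $M_0$. Between setup completions, the system agrees with a frozen one. Apply Proposition 7.3 at $\xi$ and at each later completion. This gives $N\ge m$ on $[\xi,0]$, except with probability $2\varepsilon$.

With probability tending to 1, some unit interval in $[-(y+1)\tau,-y\tau]$ brings $m+k$ jobs of size greater than $M_0+1$. In case (K), $\xi$ has occurred by the end of that interval. In case (U), until $m$ of these jobs have age at least $M_0$, more than $k$ of them are younger, so none can finish. In both cases $N\ge m$ from $-y\tau$ until $\xi$. This proves the first claim.

Now suppose that $N\ge m$ on $[-y\tau,0]$ and that no setup in progress at time 0 has age $y\tau$ or more. If the interval contains a turn-off, then $B=N\ge m$ after the last one. If it contains none, the $B+Z\ge m$ servers that were not idle at time $-y\tau$ are all busy at time 0. Either way, $B(0)\ge m$.

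A setup of age at least $y\tau$ is in progress with probability at most $k\,\mathbf E[(U_1-y)^+]$. Let $\tau\to\infty$ and then $y\to\infty$. ∎

## 8 Bounding Gittins's Setup Cost

We continue with Gittins under Assumption 3.1. Let $Z_i$ indicate that server $i$ is setting up, and let $\alpha_i$ be the age of that setup. Renewal reward gives
$$\sum_i\mathbf E[Z_i\alpha_i]=\mathbf E[Z]\,\mathbf E[U_{\mathrm e}],\qquad \mathbf E[Z]\le k-R.\tag{3}$$
At most $k$ jobs are present just after a setup starts. Later arrivals are independent of the setup's length.

**Lemma 8.1.** $\displaystyle\limsup_{\tau\to\infty}\frac{\mathbf E[N]}{\mathbf E[U_{\mathrm e}]}\le\int_0^\infty\limsup_{\tau\to\infty}\frac{s_r}{\mathbf E[U_{\mathrm e}]}\,\frac{dr}{r^2}.$

*Proof.* During a setup, separate the jobs present at its start from the later arrivals. Apply Lemma 6.1 to the former, and bound the $r$-work of the latter by their sizes. By (3) and $k-R_r\ge k-R$,
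$$s_r\le kr+R\,\mathbf E[U_{\mathrm e}],\qquad \int_{r_1}^\infty\frac{s_r}{r^2}\,dr\le k+\frac{R\,\mathbf E[U_{\mathrm e}]}{r_1}.$$

By Lemma 6.1, a job in state $x$ contributes at most $q_{r_0}(x)$ to the integral over $(0,r_0)$. So for this range it suffices to count the $r_0$-relevant jobs that will finish before next reaching rank $r_0$. At most $k$ were present when the setup started. At most $k$ have been recycled, by Lemma 6.2. The rest are later arrivals that never reach rank $r_0$. If $q(r_0)$ is the probability that a new job is of this last kind, then
$$\int_0^{r_0}\frac{s_r}{r^2}\,dr\le2k+\lambda\,q(r_0)\,\mathbf E[U_{\mathrm e}].$$
Such a job has $S=S_{r_0}$, and $\mathbf E[S_{r_0}]\le r_0$. Since $S>0$, it follows that $q(r_0)\to0$ as $r_0\to0$.

Apply Lemma 6.2 and the reverse Fatou lemma on $[r_0,r_1]$. Then let $r_0\to0$ and $r_1\to\infty$. ∎

Under Assumption 3.1, $S_r(x)$ is bounded by a constant $K_r$. While more than $k$ jobs are $r$-relevant, all busy servers do $r$-work and no recycling occurs. So if at most $k$ jobs are $r$-relevant at time $-t$, then
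$$W_r(0)\le kK_r+\sup_{0\le u\le t}\Big(A_r[-u,0]-\int_{-u}^0B\Big).\tag{4}$$

**Lemma 8.2.** *For every $r$,* $\displaystyle\limsup_{\tau\to\infty}\frac{s_r}{\mathbf E[U_{\mathrm e}]}\le\frac{k-R}{k-R_r}\,(R_r-m)^+.$

*Proof.* Fix $\varepsilon>0$, and let $Y=\sup_{u\ge0}(A_r[-u,0]-(R_r+\varepsilon)u)$. This is the workload of a stable M/G/1, so it has a finite mean that does not depend on $\tau$. When $Z_i=1$, (4) gives
$$W_r(0)\le kK_r+Y+(R_r+\varepsilon-m)^+\alpha_i+m\int_{-\alpha_i}^0\mathbf 1(B(t)<m)\,dt .$$
For every $y$, splitting on whether $\alpha_i\le y\tau$ gives
$$\mathbf E\Big[Z_i\int_{-\alpha_i}^0\mathbf 1(B(t)<m)\,dt\Big]\le y\tau\,\mathbf P(B<m)+\tfrac\tau2\,\mathbf E[U_1^2;\,U_1>y].$$
By Proposition 7.4, the left side is $o(\tau)$. Sum over $i$, apply (3), and let $\varepsilon\to0$. ∎

*Proof of Theorem 4.1.* Combine Proposition 7.4, Lemmas 8.1 and 8.2, and (1). ∎

## 9 Long-Setup Optimality

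From now on, setups are exponential. Sections 9.1 and 9.2 allow any job model and any policy.

### 9.1 A Fluid Cycle

Let $\beta(t)$ be a pure birth process that starts at $b$ and jumps at rate $k-\beta(t)$. For non-integer $a\in(0,k)$ and $x\ge0$, consider the concave path
$$x+at-\int_0^t\beta .$$
Let $D$ be the last time it is nonnegative. Define $T_b^a(x)=\mathbf E[D]$, and let $V_b^a(x)$ be the expected area under the path on $[0,D]$. Both functions vanish at $x=0$ when $b>a$.

Dropping the superscript, differentiation in $x$ gives $V_b'=T_b$ and $T_b'=\mathbf E[1/(\beta(D)-a)]$. Thus $T_b$ is increasing and concave, with bounded derivative. The backward equations are
$$\begin{aligned}(a-b)T_b'+(k-b)(T_{b+1}-T_b)&=-1,\\ (a-b)V_b'+(k-b)(V_{b+1}-V_b)&=-x.\end{aligned}\tag{5}$$
The first shows that $T_{b+1}-T_b$ is bounded and that $T_b'$ is Lipschitz. So for both $\varphi=T$ and $\varphi=V$, the functions $\varphi_b'$ and $\varphi_{b+1}-\varphi_b$ are Lipschitz.

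For $b\le m<a\le R$, put
$$t_b=T_b^R(0)-T_{b+1}^R(0),\qquad v_b(a)=V_b^a(0)-V_{b+1}^a(0).$$
By (5),
$$(k-b)\,t_b=1+(R-b)\,(T_b^R)'(0),\qquad (k-b)\,v_b(a)=(a-b)\,T_b^a(0).\tag{6}$$

**Lemma 9.1.** *For $b\le m<a\le R$, we have $v_b(a)\ge g(a)\,t_b$, with equality when $b=m$.*

*Proof.* By (6),
$$\frac{v_b(a)}{t_b}=\frac{a-b}{R-b}\cdot\frac{T_b^a(0)}{(R-b)^{-1}+(T_b^R)'(0)}.$$
A path started from $x=0$ with $b<m$ is positive when $\beta$ reaches $m$. Since $T_m$ is increasing and concave, $T_b^a(0)\ge T_m^a(0)$ and $(T_b^R)'(0)\le(T_m^R)'(0)$. Also, $(a-b)/(R-b)$ is nonincreasing in $b$, and $(R-b)^{-1}$ is increasing. So the ratio is smallest at $b=m$.

It remains to compute $T_m^a(0)$. Let $d=a-m$. The path first rises for mean time $1/n$, reaching a height that is exponential with rate $n/d$. Now suppose $\beta=m+i$ with $i\ge1$. Per unit of height lost, $\beta$ jumps at rate $(n-i)/(i-d)$. By memorylessness, the height runs out at rate $n/d$.

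So once level $m+i$ is reached before $D$, the mean time spent there before $D$ is $d/(i(n-d))$. The next level is reached with probability $(n-i)d/(i(n-d))$. Multiplying and summing,
$$T_m^a(0)=\frac1n\sum_{i=0}^n\binom ni\Big(\frac d{n-d}\Big)^i=\frac1n\Big(\frac n{k-a}\Big)^n .$$
Finally, $t_m=T_m^R(0)$ and $v_m(a)=d\,T_m^a(0)/n$. Their ratio is $g(a)$. ∎

### 9.2 Two Conservation Laws

Define the virtual workload
$$X_r(t)=\sup_{u\ge0}\Big(A_r[t-u,t]-\int_{t-u}^tB\Big).$$
It jumps by $S_r$ at arrivals and falls at rate $B$ while positive. Under every policy, $X_r\le W_r\le W$.

Let $f_b=(k-b)\,\mathbf P(B=b)$. Turn-offs from $b+1$ to $b$ balance setup completions from $b$ to $b+1$. By Lemma 6.3, both occur at rate
$$\mathbf E[Z;\,B=b]/\tau=(f_b+o(1))/\tau.\tag{7}$$

**Proposition 9.2.** *As $\tau\to\infty$, uniformly over policies,*
$$\sum_{b=0}^mf_b\,t_b=1+o(1).\tag{8}$$
*If $R_r>m$ and $\mathbf E[X_r]<\infty$, then also*
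$$\frac{\mathbf E[X_r]}\tau=\sum_{b=0}^mf_b\,v_b(R_r)+o(1).\tag{9}$$

*Proof.* Take $(X,a,\varphi)=(W,R,T^R)$ for (8), and $(X,a,\varphi)=(X_r,R_r,V^{R_r})$ for (9). Apply the rate conservation law [8] to the stationary process $\tau\varphi_B(X/\tau)$. It says that the mean rates of change from all causes sum to zero. We count a setup completion followed at once by a turn-off as two jumps. Functions are evaluated at $X/\tau$ unless shown otherwise.

*Service* contributes $-\mathbf E[B\varphi_B']+\mathbf E[B\varphi_B'(0);\,X=0]$. The second term is zero for $X=W$, since $W=0$ forces $B=0$. For $X=X_r$, only $B\le m$ contributes to it, because $V_b'(0)=T_b(0)=0$ for $b>a$. For every $t$,
$$\mathbf P(X_r=0,\ B\le m)\le 2kt/\tau+\mathbf P(A_r[-t,0]\le mt).$$
Since $R_r>m$, the second term is $o(1)$.

*Arrivals* contribute $a\,\mathbf E[\varphi_B']+O(1/\tau)$, since $\varphi_b'$ is Lipschitz and $\mathbf E[S^2]<\infty$.

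*Setup completions* contribute $\mathbf E[(k-B-I)(\varphi_{B+1}-\varphi_B)]$. Deleting $I$ changes this by $o(1)$. For $\varphi=T$, this holds because the difference is bounded and $\mathbf P(I>0)\to0$. For $\varphi=V$, the difference grows at most linearly, and $\mathbf E[X_r;\,I>0]\le\mathbf E[W_r;\,N<k]\le kr$.

*Turn-offs* contribute $\tau\nu\,\mathbf E_{\mathrm{off}}[\varphi_{B-1}-\varphi_B]$, with $B$ taken just before the turn-off. Evaluating at 0 instead of $X/\tau$ changes this by $O(\nu\,\mathbf E_{\mathrm{off}}[W])=o(1)$. By (7), the contribution is $\sum_{b\le m}f_b(\varphi_b(0)-\varphi_{b+1}(0))+o(1)$.

By (5), the first three contributions sum to $-1+o(1)$ when $\varphi=T$, and to $-\mathbf E[X_r]/\tau+o(1)$ when $\varphi=V$. ∎

### 9.3 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* We have $\gamma>0$ because $R_r\uparrow R>m$. The upper bound on $\gamma$ follows from (1).

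Lemma 9.1 and Proposition 9.2 give $\mathbf E[W_r]/\tau\ge g(R_r)-o(1)$, uniformly over policies. (This is trivial if $R_r\le m$ or $\mathbf E[X_r]=\infty$.) WINE and Fatou's lemma then give the lower bound along any sequence of policies.

Now consider Gittins under Assumption 3.1. By Proposition 7.4, $f_b\to0$ for all $b<m$. If $R_r>m$, then (8), (9), and Lemma 9.1 give $\mathbf E[X_r]/\tau\to g(R_r)$. Here $\mathbf E[X_r]$ is finite by WINE, because $\mathbf E[N]$ is finite and $W_r$ increases with $r$. By Lemma 6.2 and (4),
$$s_r\le\mathbf E[W_r]\le kK_r+\mathbf E[X_r].$$
If $R_r\le m$, then Lemma 8.2 gives $s_r/\tau\to0$. So $\limsup s_r/\tau\le g(R_r)$ for every $r$. Since $\mathbf E[U_{\mathrm e}]=\tau$, Lemma 8.1 completes the proof. ∎

*Proof of Corollary 4.3.* Take $\mathbf E[S]=1$. Under SRPT, $R-R_r=R(1+r)e^{-r}$, so $R_r>m$ forces $r>\log R$. Hence $\gamma\le1/((k-R)\log R)$. It remains to show that $\mathbf E[N]^{\mathrm{FCFS}}/\tau$ has a limit of at least $R/(2k)$.

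For FCFS we may regard sizes as unknown. All ranks then equal 1, so FCFS is a Gittins policy. We have $X_r=W$ for $r>1$, and $\mathbf E[N]=\mathbf E[W]<\infty$.

Fix $1\le b\le m$. While $B=b$, the process $N$ is a random walk with up rate $R$ and down rate $b$. A stay at level $b$ entered from above starts with $N=b$. It therefore ends in a turn-off with probability tending to $b/R$.

Stays entered from below produce turn-offs at rate $o(1/\tau)$. Indeed, setups complete with intensity at most $k/\tau$, and $\mathbf P(B<m,\,N\le y)\to0$ for every $y$. The latter holds because, with probability tending to 1, $B$ has been constant for a long time, during which $N$ drifted upward.

So (7) gives $f_{b-1}=(b/R)f_b+o(1)$. Thus $f_b=F_bf_m+o(1)$, where $F_b=\prod_{j=b+1}^m(j/R)$. Let $\Lambda\in\{0,\dots,m\}$ have distribution function $F$. Summing by parts in (8) and (9),
$$\mathbf E[N]/\tau\to\mathbf E[V_\Lambda^R(0)]\big/\mathbf E[T_\Lambda^R(0)].$$

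Let $Y$ be the peak of the fluid path started from $x=0$ and $\beta(0)=\Lambda$. By concavity, its area is at least $YD/2$. Both $Y$ and $D$ are nondecreasing functions of independent variables, namely $-\Lambda$ and the holding times of $\beta$. By Harris's inequality [10], $\mathbf E[YD]\ge\mathbf E[Y]\,\mathbf E[D]$. So the limit is at least $\mathbf E[Y]/2$. Since $F_b(R-b)=R(F_b-F_{b-1})$ with $F_{-1}=0$,
$$\mathbf E[Y]=\sum_{b=0}^mF_b\,\frac{R-b}{k-b}\ge\frac Rk.\qquad∎$$

## 10 Unbounded Approximation Ratio with Bounded Sizes

When sizes are bounded, the last job of a drain protects its server for only a limited time. SRPT uses up a constant fraction of that job before the drain ends. Another policy can keep it nearly whole, which makes losing the server much less likely.

*Proof of Theorem 4.4.* Fix a small $\varepsilon>0$. *Small* jobs have size 1 and arrive at rate $1+\varepsilon$. *Large* jobs have size $x=\log(1/\varepsilon)/(2\varepsilon)$ and arrive at rate $\varepsilon^2/x$. Thus $R=1+\varepsilon+\varepsilon^2\le3/2$ and $m=1$. Also,
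$$f_0+f_1=2-R\in[1/2,1].$$
We let $\tau\to\infty$ first. An $o(1)$ in an exponent refers to $\varepsilon\to0$, and constants do not depend on $\varepsilon$.

Call the latest-arriving large job present the *reserve*. Policy $\pi$ gives first priority to the other large jobs, second priority to small jobs, and last priority to the reserve. It uses FCFS within each group. Under both SRPT and $\pi$, $\mathbf E[W]$ is finite, since $W+\tau(k-B)$ has bounded jumps and drift $R-k$ whenever $N>k$.

**Losing the last server.** A single server that starts with work $w$ ever runs out of work with probability $e^{-\theta w}$, where $\theta>0$ solves $\lambda\mathbf E[1-e^{-\theta S}]=\theta$. This follows by stopping the martingale $e^{-\theta W}$. Here the equation reads
$$(1+\varepsilon)\,\frac{1-e^{-\theta}}{\theta}+O(\varepsilon^2)=1,$$
so $\theta\sim2\varepsilon$. Hence, for fixed $u>0$,
$$e^{-\theta ux}=\varepsilon^{u+o(1)}.\tag{10}$$
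A stay at $B=1$ that starts with work $w$ ends in a turn-off with probability at most $e^{-\theta w}$. This probability tends to $e^{-\theta w}$ as $\tau\to\infty$.

**States at setup completions.** Call a state *full* if the small jobs hold more than $2x$ work and the latest large job is present and unserved. Under SRPT, require this of the two latest large jobs.

Suppose $B\le1$ on $[-t,0]$. Outside an event whose probability vanishes as $t\to\infty$, the small work exceeds $2x$ throughout $[-t/2,0]$, and two large jobs arrive in that interval. The state at time 0 is then full. So by Lemma 6.3, $\mathbf P(B\le1,\text{ not full})\to0$. Setup completions in states that are not full therefore occur at rate $o(1/\tau)$.

A *drain* is a stay at $B=2$. During a drain, work has drift at most $-1/2$. So from work $w$, the expected remaining duration is at most $2w$.

**A drain under SRPT.** Start from a full state, and wait until the second-latest large job first enters service. Call it $J_2$, and call the latest one $J_1$. At most one job is ahead of $J_2$, so $W\le3x$. With probability $1-O(\varepsilon^2)$, no further large job arrives during the drain.

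While the first two large jobs both have remaining size above 1, the number $Q$ of small jobs evolves as an M/D/2 queue. The first large job is served when $Q\le1$, and the second when $Q=0$. Let $\kappa$ be the stationary value of $\mathbf P(Q=0)/\mathbf P(Q\le1)$.

The busy periods of $Q$ have uniformly bounded second moments, by Lemma 7.2 with unit sizes and arrival rate $3/2$. Each begins with $Q=1$ for one time unit or until the next arrival. So $\kappa$ is bounded away from 0 and 1, and $\kappa(1-\kappa)\ge3c$ for some constant $c>0$.

By the law of large numbers over the cycles of $Q$, the second job receives $\kappa$ times the service of the first, up to an error that is $o(x)$ in probability as $\varepsilon\to0$. The last unit of a large job's service leaves only a tight number of small jobs, so it does not affect this estimate.

So $J_2$ has at least $(1-\kappa)x-o(x)$ work left when it becomes the first large job. Job $J_1$ then receives at least $3cx-o(x)$ service. For small $\varepsilon$, the drain therefore ends with $W\le(1-2c)x$ with probability at least $1/2$. By (7), (10), and $f_0+f_1\ge1/2$,
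$$\liminf_{\tau\to\infty}f_0\ge\varepsilon^{1-2c+o(1)}.$$
For $1<r\le x$, the process $X_r$ is at most the remaining small work, which is at most $N$. By (6), $v_0(1+\varepsilon)\ge1/4$. So (9) gives
$$\liminf_{\tau\to\infty}\mathbf E[N]^{\mathrm{SRPT}}/\tau\ge\varepsilon^{1-2c+o(1)}.\tag{11}$$

**A drain under $\pi$.** Start from a full state, and wait until the small work first falls to $2x$. The current reserve is still unserved. A small job is in service, so at most one other large job is present, and $W\le4x$. With probability $1-O(\varepsilon^2)$, no further large job arrives during the drain.

The other large job, if any, finishes within time $x$, during which the small work stays at least $x$. So the reserve is not served until only one small job remains. From then on, it receives at most one residual busy period of the M/D/2 queue. This exceeds $cx$ with probability $O(x^{-2})=O(\varepsilon^2)$.

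Thus, with probability $1-O(\varepsilon^2)$, the drain ends with $W\ge(1-c)x$. A stay at $B=1$ entered from below in a full state starts with even more work. By (7) and (10),
$$\limsup_{\tau\to\infty}f_0\le\varepsilon^{1-c+o(1)}.$$

Under $\pi$, at most two jobs of each size are partly served, so $N\le W+4$. Also, $W=X_r$ for $r>x$. The fluid path loses at most 2 units of expected service to setups, so $T_b^R(0)\le2/(2-R)\le4$. By (6), $v_0(R)\le3$ and $v_1(R)\le4\delta=O(\varepsilon)$. So (9) gives
$$\limsup_{\tau\to\infty}\mathbf E[N]^\pi/\tau\le\varepsilon^{1-c+o(1)}.\tag{12}$$

The ratio of (11) to (12) is $\varepsilon^{-c+o(1)}$, which exceeds $L$ for small $\varepsilon$. ∎

## 11 Conclusion

In a multiserver queue with long setups, the scheduler influences how many servers stay on. Under Assumption 3.1, Gittins keeps $\lfloor R\rfloor$ of them on without knowing anything about setups. With exponential setups, this makes it asymptotically optimal among non-idling policies. With bounded sizes, it can lose an unbounded factor.

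We leave open integer offered loads, non-Poisson arrivals, and rates of convergence. We also do not know whether Gittins is asymptotically optimal with deterministic setups, where a policy might gain by staggering the times at which servers return.

## Appendix A. Deferred Proofs

*Proof of Lemma 6.3.* Setups and turn-offs occur at the same rate, so $\nu\tau=\mathbf E[Z]\le k$.

Fix $a>0$ with $\mathbf P(S>a)>0$. If $k$ jobs of size greater than $a$ arrive within time $a$, no server remains idle. So each idle period has conditional mean at most a constant $c_0$. Hence $\mathbf P(I>0)\le c_0\nu\to0$.

Only arrivals start setups, so at most $k$ turn-offs occur between consecutive arrivals. After a turn-off, every job is served at rate 1 until it finishes or the next job arrives. Given its size $S$, a job is found in service at rate 1 by at most $\lambda S$ arrivals in expectation. Therefore,
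$$\mathbf E[\text{number of turn-offs during a job's stay}\mid S]\le k(1+\lambda S).\tag{13}$$
Fewer than $k$ jobs are present at a turn-off. So for every $y$,
$$\nu\,\mathbf E_{\mathrm{off}}[W]\le\nu ky+\lambda k\,\mathbf E[S(1+\lambda S);\,S>y].$$
Let $\tau\to\infty$ and then $y\to\infty$. ∎

*Proof of Lemma 7.2.* Choose $a$ with $\lambda\mathbf E[S+k(S-a)^+]<m+1$. Let
$$\Psi=\sum_i\big(x_i+k(x_i-a)^+\big),$$
where $x_i$ is the remaining class work of job $i$. Call the state *low* if the class has at most $m$ jobs, all with $x_i\le a$.

Before $\Theta$, the process $\Psi$ falls at rate at least $m+1$ unless the state is low. Indeed, either the class receives total rate at least $m+1$, or all its jobs are in service and one has $x_i>a$. So the time to reach a low state or $\Theta$ is dominated by a busy period of a stable M/G/1 with speed $m+1$ and initial work $\Psi$. That busy period has second moment $O(1+\Psi^2)$.

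From a low state, with probability $e^{-\lambda a}$ nothing arrives for time $a$, and then $\Theta$ has occurred. Otherwise, the value of $\Psi$ after time $a$ has bounded second moment, and we repeat. The number of repetitions is dominated by a geometric variable, and each has a duration with bounded conditional second moment. Minkowski's inequality finishes the proof. ∎

## Appendix B. Existence of a Steady State

Consider a policy that forgets its history whenever the system is empty with all servers idle. Entries to this state are regenerations. Start the system there, and let $O(t)$ count the turn-offs by time $t$.

The total server time $kt$ consists of busy time, setups, and idle periods. The expected busy time is at most $Rt$. There are at most $O(t)+k$ setups, and at most as many idle periods. With $c_0$ as in Appendix A, Wald's identity gives
$$\mathbf E[O(t)]\ge c\,t-k,\qquad c=\frac{k-R}{\tau+c_0}.$$

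Call a turn-off *bad* if a job of size greater than $y$ is present, or a setup of length greater than $y$ is in progress. By (13) and the same count for setups, the expected number of bad turn-offs by time $t$ is at most
$$\lambda tk\,\big(\mathbf E[1+\lambda S;\,S>y]+\mathbf E[1+\lambda U;\,U>y]\big).$$
For large $y$, this is at most $ct/2$.

After any other turn-off, with probability $e^{-\lambda y}$ nothing arrives for time $y$, and the system regenerates. At most $k$ turn-offs lead in this way to the same regeneration. So the expected number of regenerations grows linearly in $t$. By the elementary renewal theorem, cycles have finite mean, and a stationary version exists. ∎
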